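# Which Non-Linear Structures Do Convex Neural Networks Adapt To?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with one hidden layer, activation $(u)_+^\alpha$ and a total variation constraint on the output weights adapt to targets that depend on a few linear projections of the input. We determine what happens for targets $g\circ\Phi$ with a non-linear map $\Phi:\mathbb R^d\to\mathbb R^s$. For every real-analytic $\Phi$, the answer is governed by one integer $m$, the dimension of the family of hyperplanes tangent to the level sets of $\Phi$. We prove matching upper and lower approximation bounds, showing that the networks treat $\Phi$ as they would $m$ linear projections. We also obtain, up to logarithms, the exact learning rate from noiseless data when $d>2\alpha+1$. For the nearest-point projection on an $s$-dimensional manifold, $m\le 2s-1$, with equality for a flat torus, and the corresponding upper bound has constants independent of $d$. In particular, the projection on a smooth closed curve leads to the same rates as the projection on a line, even if the curve spans the whole space.

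## 1. Introduction

Learning a Lipschitz function of $d$ variables requires a number of observations exponential in $d$, unless the function has some structure. A common assumption is that it factors as $f(x)=g(\Phi(x))$, where $\Phi$ is a regular map to a space of small dimension $s$ and the link $g$ may be rough. Typical choices are the following.

(a) *Linear indices*: $\Phi(x)=W^\top x$, with $W\in\mathbb R^{d\times s}$.

(b) *Projection on a curve*: $\Phi(x)$ is the point of the curve closest to $x$ (Wu and Maggioni, 2024; Saidi and Kuchibhotla, 2026).

(c) *Projection on a manifold*: the inputs fill a tube around an $s$-dimensional manifold, and the response ignores the normal displacement (Cloninger and Klock, 2021; Wu and Maggioni, 2026).

(d) *Distances*: $\Phi(x)=|x-x_0|$, which gives radial functions.

(e) *Implicit indices*: $\Phi(x)$ is an eigenvalue, or the solution of a linear system, with coefficients given by $x$.

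Bach (2017) showed that convex neural networks handle (a) without knowing $W$: the exponents in his bounds involve $s$ instead of $d$. His argument places all input weights in the range of $W$, and has no analogue in the other cases, where no proper subspace need carry the target. Case (d) is a standard source of lower bounds (Eldan and Shamir, 2016), while the network constructions for (b) and (c) by Cloninger and Klock (2021) use many layers. This leads us to ask: **for which maps $\Phi$ does a convex neural network escape the curse of dimensionality, and at what rate?**

A hidden unit is a hyperplane, and the answer comes from counting hyperplanes. Our results are as follows.

– In Section 3, we define the dimension $m$ of the family of hyperplanes tangent to the level sets of $\Phi$. We express it through curvatures and compute it for the models above (Table 1).

– In Section 4.1, we show that networks of norm $\delta$ approximate $g\circ\Phi$, for $\beta$-Hölder $g$, with worst-case error of exact order $\delta^{-\beta/(\alpha+(m+1)/2-\beta)}$. This is our main result. It holds for every analytic submersion, and the exponent is the same for every non-constant analytic map.

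– In Section 4.2, we treat projections on smooth manifolds, with constants that do not depend on $d$.

– In Section 5, we derive generalization bounds. For noiseless data we prove a matching lower bound, valid for all values of the regularization parameter.

| Map $\Phi$ | Indices | $m$ | Excess risk |
|---|---|---|---|
| Linear, of rank $s$ (Bach, 2017) | $s$ | $s$ | $n^{-1/(s+3)}$ |
| Projection on a curve | $1$ | $1$ | $n^{-1/4}$ |
| Projection on a manifold | $s$ | $\le 2s-1$ | $n^{-1/(2s+2)}$ |
| $(A,b)\mapsto A^{-1}b$, with $d=k^2+k$ | $k$ | $2k-1$ | $n^{-1/(2k+2)}$ |
| Simple eigenvalue, with $d=k(k+1)/2$ | $1$ | $k$ | $n^{-1/(k+3)}$ |
| Distance to a point outside the domain | $1$ | $d$ | $n^{-1/(d+3)}$ |

*Table 1: Effective dimensions, and generalization bounds from $n$ observations, for rectified linear units, a Lipschitz link and a Lipschitz loss.*

## 2. Variation norm and homogeneous reformulation

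Let $\mathcal X$ be a compact subset of the unit ball of $\mathbb R^d$, with non-empty interior. We write $|\cdot|$ for Euclidean norms and $\bar x=(x,1)\in\mathbb R^{d+1}$. Fix $\alpha\in\{0,1,\dots\}$, with $(u)_+^0=1_{u>0}$. The *variation norm* $\gamma_1(f)$ is the infimum of the total variations of signed measures $\mu$ such that
$$f(x)=\int_{\mathbb S^d}(v^\top\bar x)_+^\alpha\,d\mu(v)\qquad\text{for all }x\in\mathcal X .$$
The space $\mathcal F_1$ consists of the functions of finite norm.

We denote by $\mathcal H^\beta$ the unit ball of the Hölder space $C^{k,\beta-k}(\mathbb R^s)$, where $k=\lceil\beta\rceil-1$. Thus $\beta=1$ corresponds to Lipschitz functions. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ may depend on $\Phi,\mathcal X,\alpha,\beta$.

Our upper bounds use Fourier analysis on the truncated cone $Z=\{r\bar x: x\in\mathcal X,\ 1\le r\le2\}$. For $F:Z\to\mathbb C$, set
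$$\|F\|_{\mathcal A}=\inf\Big\{\int(1+|\xi|)^\alpha\,d|\mu|(\xi)\ :\ F(z)=\int_{\mathbb R^{d+1}} e^{i\xi^\top z}d\mu(\xi)\ \text{ on } Z\Big\},$$
where $\mu$ ranges over complex measures. This norm is submultiplicative.

**Proposition 1 (Fourier bound on the cone).** *If $f:\mathcal X\to\mathbb R$ and $F(r\bar x)=f(x)$ on $Z$, then $\gamma_1(f)\le C(\alpha)\|F\|_{\mathcal A}$, with a constant depending only on $\alpha$.*

**Proof.** Take $\rho\in C_c^\infty((1,2))$ with integral one, and let $k(u)=\int\rho(r)e^{iru}dr$, a Schwartz function. Averaging a representation of $F$ over $r$ gives $f(x)=\int k(\xi^\top\bar x)\,d\mu(\xi)$. Moreover,
$$k(u)=\frac1{\alpha!}\int k^{(\alpha+1)}(b)\,(u-b)_+^\alpha\,db ,$$
and $x\mapsto(\xi^\top\bar x-b)_+^\alpha$ has variation norm at most $(|\xi|+|b|)^\alpha$. Integrate and take real parts. ∎

The classical Fourier criterion on $\mathbb R^d$ has a weight of degree $\alpha+1$ (Barron, 1993; Klusowski and Barron, 2018). Passing to the cone trades one power of the frequency for one more dimension, which is needed to get sharp exponents.

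## 3. Hyperplanes tangent to the level sets

Let $\Phi:U\to\mathbb R^s$ be smooth and non-constant on a connected open set $U\supset\mathcal X$. For $x\in U$ and $\theta\in\mathbb R^s$, set
$$\xi=\Phi'(x)^\top\theta,\qquad v(x,\theta)=(\xi,\,-\xi^\top x)\in\mathbb R^{d+1}.$$
When $\xi\ne0$, the unit with weights $v(x,\theta)$ has its kink on a hyperplane tangent at $x$ to the level set of $\Phi$. Proportional weights define the same hyperplane, so we set
$$m=\max_{x,\theta}\ \operatorname{rank}v'(x,\theta)-1,\qquad \kappa=\alpha+\frac{m+1}2,$$
where $v'$ is the differential in both variables. We call $m$ the *effective dimension* of $\Phi$. It is at most $d$.

**Proposition 2 (Effective dimension and curvature).** *Assume that $\Phi$ is a submersion, that is, $\Phi'$ has rank $s$ everywhere. Let $T_x=\ker\Phi'(x)$. Then $m-s$ is the largest rank, over $x$ and $\theta\neq0$, of the Hessian of $\theta^\top\Phi$ seen as a bilinear form on $T_x\times\xi^\perp$.*

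**Proof.** Translations act on $v$ by invertible linear maps, so we may take $x=0$. With $H$ the Hessian, the differential of $v$ is
$$(\dot x,\dot\theta)\mapsto(H\dot x+\Phi'^\top\dot\theta,\,-\xi^\top\dot x).$$
A vector $(u,c)$ is orthogonal to its range if and only if $u\in T_x$ and $Hu=c\,\xi$. These vectors form a space of dimension $d-s$ minus the rank in the statement. ∎

**One index.** For $s=1$, $m$ is one plus the largest number of non-zero principal curvatures of a level set. Thus $m=d$ for spheres, and $m=1$ exactly when the level sets are flat. They need not be parallel.

**Flat level sets.** If the level sets are affine, the Hessian vanishes on $T_x\times T_x$. Since $T_x$ has codimension $s-1$ in $\xi^\perp$, we get $s\le m\le2s-1$ for every $d$.

**Nearest-point projections.** Let $\varphi$ parameterize a manifold, and let $\varphi(\Phi(x))$ be the point closest to $x$. The tangent hyperplanes have weights $(\varphi'(t)\omega,\,-\varphi(t)^\top\varphi'(t)\omega)$, with $t,\omega\in\mathbb R^s$. Put the origin at a point of the manifold and write the manifold as a graph over its tangent space. The differential of the weights at $t=0$ is
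$$(\dot t,\dot\omega)\mapsto\big(\varphi'(0)\dot\omega+\mathrm{II}(\omega,\dot t),\,-\omega^\top\dot t\big),$$
where $\mathrm{II}$ is the second fundamental form. Hence
$$m=s+\max\ \operatorname{rank}\ \mathrm{II}(\omega,\cdot)|_{\omega^\perp},\tag{1}$$
the maximum being over points and non-zero tangent vectors $\omega$. Curves have $m=1$ and round spheres have $m=s$. For a product of $s$ equal circles, $\mathrm{II}(\omega,\dot t)$ is proportional to $(\omega_i\dot t_i)_i$, so $m=2s-1$.

**Implicit indices.** For a simple eigenvalue of a symmetric $k\times k$ matrix $X$, the tangent hyperplanes are $\{X:u^\top Xu=t\}$ with $|u|=1$, so $m=k$. For $A^{-1}b$ they are $\{(A,b):\omega^\top(At-b)=0\}$, so $m=2k-1$.

## 4. Approximation properties

### 4.1 Functions of analytic indices

**Proposition 3 (Exact approximation rate).** *Let $\Phi$ be a real-analytic submersion, $0<\beta<\kappa$ and $1\le p\le\infty$. For $\delta\ge1$,*
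$$\sup_{g\in\mathcal H^\beta}\ \inf_{\gamma_1(f)\le\delta}\ \|f-g\circ\Phi\|_{L_p(\mathcal X)}\ \asymp\ \delta^{-\beta/(\kappa-\beta)} .$$
*For $\beta>\kappa$, we have $\sup_{g\in\mathcal H^\beta}\gamma_1(g\circ\Phi)<\infty$. If $\Phi$ is only analytic and non-constant, the lower bound still holds, and the upper bounds hold with any $\kappa'>\kappa$ in place of $\kappa$.*

This follows from the next two statements, which show that a link oscillating at frequency $\lambda$ costs $\lambda^\kappa$ in the worst case. They are proved in Appendices A and B.

**Proposition 4 (Band-limited links).** *Let $\Phi$ be analytic and non-constant. Let $g\in L_2(\mathbb R^s)$ be real, with Fourier transform supported in the ball of radius $\lambda\ge1$. Then $\gamma_1(g\circ\Phi)\le C(\kappa')\lambda^{\kappa'}\|g\|_\infty$ for every $\kappa'>\kappa$. If $\Phi$ is a submersion, then $\gamma_1(g\circ\Phi)\lesssim\lambda^\kappa\|g\|_2$.*

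**Proposition 5 (A hard link).** *Let $\Phi$ be smooth on a ball $\mathcal B\subset\mathcal X$ with center $x_0$. Assume that, for some $\theta_0$, $v(x_0,\theta_0)\neq0$ and $v'(x_0,\theta_0)$ has rank $m+1$. There is a polynomial $q$ of degree at most two such that, for large $\lambda$, the function $f_\lambda^*=\cos(\lambda\,q\circ\Phi)$ satisfies:*

*(i) $\|f-f_\lambda^*\|_{L_1(\mathcal B)}\ge c-C\lambda^{-\kappa}\gamma_1(f)$ for every $f\in\mathcal F_1$;*

*(ii) $\|f-f_\lambda^*\|_{L_2(\mathcal B)}\ge c$ for every network $f$ with at most $c\lambda^m$ units and arbitrary weights.*

**Proof of Proposition 3.** Let $\zeta$ be a smooth cutoff equal to one on $\Phi(\mathcal X)$. The Littlewood–Paley decomposition $\zeta g=\sum_{k\ge0}g_k$ has pieces with spectrum in the ball of radius $2^k$, and $\|g_k\|_2+\|g_k\|_\infty\lesssim2^{-k\beta}$. By Proposition 4, $\gamma_1(g_k\circ\Phi)\lesssim2^{k(\kappa-\beta)}$, which is summable if $\beta>\kappa$. If $\beta<\kappa$, the partial sum $f_\lambda=\sum_{2^k\le\lambda}g_k\circ\Phi$ satisfies
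$$\|f_\lambda-g\circ\Phi\|_\infty\lesssim\lambda^{-\beta},\qquad\gamma_1(f_\lambda)\lesssim\lambda^{\kappa-\beta}.\tag{2}$$
This gives the upper bound. The same argument applies with $\kappa'$.

By analyticity, the assumption of Proposition 5 holds for a dense set of points $x_0$. The link $c_0\lambda^{-\beta}\zeta\cos(\lambda q)$ belongs to $\mathcal H^\beta$ for a small constant $c_0$. By (i), its approximation error is at least a constant times $c_0c\lambda^{-\beta}-C\delta\lambda^{-\kappa}$. Take $\lambda^{\kappa-\beta}$ equal to a large multiple of $\delta$. ∎

Three consequences are worth noting.

– *Linear maps*: for $m=s$ and $\beta=1$, the rate is $\delta^{-1/(\alpha+(s-1)/2)}$. This is the bound of Bach (2017, Section 4.6) without its logarithm.

– *When structure helps*: the exponent improves on the one for arbitrary functions of $d$ variables if and only if $m<d$. A single index brings no gain if one of its level sets has non-zero Gaussian curvature at one point.

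– *Degenerate points*: the rank of $v'$ is not assumed constant. It typically drops where a curvature vanishes, and most of Appendix A deals with such points.

### 4.2 Functions of projections on manifolds

The constants in Proposition 3 depend on $\Phi$, and hence on $d$. For nearest-point projections, we can remove both the dependence on $d$ and the analyticity assumption.

Let $\mathcal M\subset\mathbb R^d$ be a compact smooth manifold of dimension $s$, without boundary and with reach at least $\tau$. Let $\mathcal X=\{x:\operatorname{dist}(x,\mathcal M)\le\tau/2\}$, assumed to lie in the unit ball, and let $\pi:\mathcal X\to\mathcal M$ be the projection. We assume that, for each $p\in\mathcal M$, the set $\mathcal M\cap B(p,r_0)$ is covered by a graph $\varphi_p:\{|t|\le r_0\}\to\mathcal M$ over the tangent space at $p$, whose partial derivatives of order at most $s+\alpha+3$ have Euclidean norm at most $C_0$.

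**Proposition 6 (Dimension-free bound).** *Let $0<\beta<s+\alpha$, and let $g:\mathcal M\to\mathbb R$ be such that every $g\circ\varphi_p$ has $\beta$-Hölder norm at most one. For $\delta\ge1$,*
$$\inf_{\gamma_1(f)\le\delta}\ \sup_{x\in\mathcal X}|f(x)-g(\pi(x))|\le C\,\delta^{-\beta/(s+\alpha-\beta)},$$
*where $C$ depends only on $s,\alpha,\beta,\tau,r_0,C_0$ and the volume of $\mathcal M$.*

The proof is in Appendix C. The exponent corresponds to $m=2s-1$. Since Proposition 5 is local, it cannot be improved for any manifold for which (1) equals $2s-1$. The domain $\mathcal X$ has full dimension, and $\mathcal M$ may span $\mathbb R^d$.

### 4.3 Number of units

A function of norm $\delta$ is within $\varepsilon$ in $L_2$ of a network with $O(\delta^2/\varepsilon^2)$ units (Barron, 1993). Combine this with Proposition 3 and Proposition 5(ii). For an analytic submersion and $\beta<\kappa$, the number of units $N(\varepsilon)$ needed to approximate every $g\circ\Phi$, $g\in\mathcal H^\beta$, within a small $\varepsilon$ in $L_2$ satisfies
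$$\varepsilon^{-m/\beta}\ \lesssim\ N(\varepsilon)\ \lesssim\ \varepsilon^{-(m+2\alpha+1)/\beta}.$$
The role of $m$ therefore comes from the single hidden layer, and persists when the norm constraint is dropped.

### 4.4 Related work

**Linear structure or no structure.** When $\Phi$ is the identity, the rate in Proposition 3 is due to Bach (2017) for $\beta=1$, up to a logarithm, and to Yang and Zhou (2024) in general. See also Mao, Siegel and Xu (2024). The linear case follows from it.

**Non-linear structure.** For $\beta\le1$, Cloninger and Klock (2021) approximate $g\circ\pi$ with about $\varepsilon^{-s/\beta}$ parameters, using a depth that grows as $\varepsilon\to0$. Our results show that one hidden layer already gives exponents independent of $d$. They also show that it needs at least $\varepsilon^{-(2s-1)/\beta}$ units on a flat torus, so depth does help when $s\ge2$.

Radial functions have been studied through polynomial projections (Konovalov, Leviatan and Maiorov, 2008), the Fourier transform (Eldan and Shamir, 2016) and the Radon transform (Ongie et al., 2020). We know of no earlier characterization for general $\Phi$.

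**Harmonic analysis.** Bounding the Fourier norm of $e^{i\lambda\phi}$ from below by stationary phase is a classical argument (Brenner, Thomée and Wahlbin, 1975). Our upper bound uses a decomposition at scale $\lambda^{-1/2}$, following Seeger, Sogge and Stein (1991). Their refined estimate assumes that a certain affine foliation is smooth, which may fail at degenerate points (see Ruzhansky, 2007). Appendices A.1 and A.2 replace that assumption. The affine structure of the leaves goes back to Hartman and Nirenberg (1959).

## 5. Generalization bounds

### 5.1 Arbitrary distributions

Let $(x_i,y_i)$, $i\le n$, be i.i.d. with $x_i\in\mathcal X$. Let $\ell(y,u)$ be $1$-Lipschitz in $u$, with $|\ell(y,0)|\le1$, and let $\mathcal R(f)=\mathbb E\,\ell(y,f(x))$. Bach (2017, Section 5.1) bounds the expected uniform deviation of the empirical risk over $\{\gamma_1\le\delta\}$, $\delta\geq 1$, by $C\delta/\sqrt n$. Here $C$ depends only on $\alpha$ if $\alpha\ge1$, and is of order $\sqrt d$ if $\alpha=0$.

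**Proposition 7 (Excess risk).** *Let $\Phi$ be an analytic submersion and $\beta<\kappa$. Let $\hat f$ minimize the empirical risk under the constraint $\gamma_1(f)\le\delta=n^{(\kappa-\beta)/(2\kappa)}$. For every $g\in\mathcal H^\beta$,*
$$\mathbb E\,\mathcal R(\hat f)-\mathcal R(g\circ\Phi)\lesssim n^{-\beta/(m+2\alpha+1)} .$$
*In the setting of Proposition 6, the same holds with $m=2s-1$, and the constant is independent of $d$ if $\alpha\ge1$.*

**Proof.** The left-hand side is at most $C\delta^{-\beta/(\kappa-\beta)}+2C\delta/\sqrt n$. ∎

The estimator uses no knowledge of $\Phi$ beyond the choice of $\delta$. Estimators designed for curves and manifolds are studied by Wu and Maggioni (2024, 2026) and Saidi and Kuchibhotla (2026). We do not claim to improve on their rates.

### 5.2 Exact rate for noiseless observations

Assume now that $y_i=g(\Phi(x_i))$. Assume also that the law $\varrho$ of the inputs has a bounded density on $\mathcal X$, bounded away from zero on some ball. Constants may depend on $\varrho$. Let $\hat f$ be any interpolant of the data with minimal norm $\gamma_1$, and set
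$$\varepsilon_n=n^{-\frac{\beta}{m+2\alpha+1}\cdot\frac{d+2\alpha+1}{d}} .$$

**Proposition 8 (Matching bounds).** *Let $\Phi$ be an analytic submersion, $0<\beta<\kappa$ and $d>2\alpha+1$. For large $n$:*

*(i) for every $g\in\mathcal H^\beta$, $\ \mathbb E\|\hat f-g\circ\Phi\|_{L_1(\varrho)}\lesssim\varepsilon_n\log^2n$;*

*(ii) there is $g\in\mathcal H^\beta$ such that, with probability at least $1/2$, every $f$ with $\gamma_1(f)\le\gamma_1(\hat f)$ satisfies $\|f-g\circ\Phi\|_{L_1(\varrho)}\ge c\,\varepsilon_n$.*

The proof is in Appendix D.

– *Regularization does not help*: if $\ell(y,\cdot)$ is minimal at $y$, every minimizer of the empirical risk plus a positive multiple of $\gamma_1$ has norm at most $\gamma_1(\hat f)$. So (ii) covers the whole regularization path.

– *Dependence on $d$*: for $m=d$ the rate is $n^{-\beta/d}$. For fixed $m$ and growing $d$, the exponent tends to that of Proposition 7.

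– *Earlier work*: Ardeshir, Hsu and Sanford (2023) showed, on parities, that minimum-norm interpolants can fail to exploit a single linear index. Li, Shi and Zhou (2026) give interpolation rates for targets inside a weighted variation space. Our targets generally lie outside $\mathcal F_1$.

## 6. Conclusion

The adaptivity of convex neural networks extends beyond linear structures, and is measured exactly by the dimension of the family of hyperplanes tangent to the level sets. Flat level sets of codimension $s$ cost at most $2s-1$ dimensions, however they turn. Curved level sets may cost all $d$.

Several questions remain. The bounds on the number of units in Section 4.3 do not match, and we have no matching lower bound for noisy observations. Apart from projections on manifolds, our upper bounds require analyticity. Finally, as in the linear case, these results do not come with a polynomial-time training algorithm.

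## Appendix A. Proof of Proposition 4

Let $D=d+1$ and $M=m+1$. On the open cone over $U$, define
$$\Psi(r\bar x)=\Phi(x),\qquad G(z,\theta)=\Psi'(z)^\top\theta .$$
Since $G(r\bar x,\theta)=v(x,\theta/r)$, the maximal rank of $G'$ is $M$. By analyticity it is attained almost everywhere.

By Proposition 1 and a finite partition of unity on $Z$, it suffices to bound $\int(1+|\xi|)^\alpha|\hat F(\xi)|\,d\xi$ for $F=a\cdot(g\circ\Psi)$, where $a$ is smooth with small support. After a translation and a dilation, we may assume that $a\in C_c^\infty(B_1)$ and that $\Psi$ is holomorphic near the closed complex ball of radius $6$. Here $B_r$ is the open real ball of radius $r$. We may also assume $\lambda\ge s$, and we set $h=\lambda^{-1/2}$.

### A.1 Affine leaves

Fix $\theta$. Let $H$ be the Hessian of $\theta^\top\Psi$ and let $\Xi(z)=(G(z,\theta),\Psi(z))$. Then $G'=(H,\Psi'^\top)$, and $\Xi'$ is its transpose. Let $\mathcal O_\theta$ be the open set of points of $B_5$ where these matrices have rank $M$. For $z\in\mathcal O_\theta$, let $P=P(z,\theta)$ be the orthogonal projection on
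$$L=\ker\Xi'(z)=(\operatorname{range}G')^\perp,\qquad\dim L=D-M .$$
It is analytic on $\mathcal O_\theta$, but its derivatives may be unbounded. Note that $PG=0$. Define
$$J(z,u)=\det\big(I+\partial_z[P(z,\theta)u]\big),$$
a polynomial of degree at most $D$ in $u$.

**Lemma A.** *Let $z\in\mathcal O_\theta\cap B_3$.*

*(a) $\Xi(z+Pu)=\Xi(z)$ for all $u\in\mathbb C^D$ with $|u|\le2$.*

*(b) For $u\in B_1$, the map $z\mapsto z+Pu$ is injective on $\mathcal O_\theta\cap B_3$, and its image contains $\mathcal O_\theta\cap B_2$.*

*(c) For $u\in B_1$, we have $J(z,u)\ge2^{-D}$, and $J$ and all its $u$-derivatives are bounded by a constant depending only on $D$.*

**Proof.** (a) By the constant rank theorem, $G$ maps a neighborhood of $(z,\theta)$ onto an $M$-dimensional manifold with normal space $L$. So, locally, $L$ is a function of $G$. The local level set of $\Xi$ through $z$ is a manifold with tangent spaces $L$. As $G$ is constant on it, so is $L$, and the level set is an open piece of $z+L$. This proves (a) for small real $u$, and analytic continuation gives the rest.

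(b) Differentiating (a) in $z$ gives
$$\Xi'(z+Pu)\,\big(I+\partial_z[Pu]\big)=\Xi'(z).\tag{3}$$
For $u\in B_1$, the rank at $z+Pu$ is therefore $M$. By (a), the kernel there contains $L$, hence equals $L$. So $P$ is constant along the leaf, and the map in (b) is inverted by replacing $u$ with $-u$.

(c) Let $u$ be complex with $|u|\le2$, and suppose that $(I+\partial_z[Pu])e=0$. By (3), $e$ belongs to the complexification of $L$. The derivative of $P$ along $L$ vanishes, so $e=0$. Thus $J(z,\cdot)$ has no zero in the complex ball of radius $2$, and $J(z,0)=1$.

On each complex line through the origin, $J$ is then a product of at most $D$ factors $1-t/t_k$ with $|t_k|>2$. It follows that $2^{-D}\le|J|\le2^D$ on the complex unit ball. This bounds the coefficients of $J$, and $J$ is positive on $B_1$ by continuity. ∎

### A.2 Grouping the leaves

Let $\mathcal N$ be the set of pairs $(G(z,\theta),P(z,\theta))$ with $|\theta|\le2$ and $z\in\mathcal O_\theta\cap B_3$.

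**Lemma B.** *The set $\mathcal N$ can be partitioned into $O(h^{-M})$ Borel sets $\mathcal N_j$, with points $(\xi_j,P_j)\in\mathcal N_j$, such that every $(\xi,P)\in\mathcal N_j$ satisfies*
$$|\xi-\xi_j|\lesssim h,\qquad\|P-P_j\|\lesssim h,\qquad|P_j(\xi-\xi_j)|\lesssim h^2 .\tag{4}$$

**Proof.** We use two standard facts on sets definable in the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries and Miller, 1996; Yomdin and Comte, 2004).

1. A bounded definable set of dimension $M$ meets $O(h^{-M})$ cubes of a grid of side $h$.
2. In a definable family of subsets of the unit cube, the number of connected components is uniformly bounded. Any two points of a component are joined in it by a definable path of uniformly bounded length.

The second fact follows from Hardt's triviality theorem, which provides a definable family of such paths. Their coordinates then have boundedly many monotone pieces.

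The set $\mathcal N$ is bounded and definable. It has dimension $M$, because $P$ is locally a smooth function of $G$. Take for $\mathcal N_j$ the connected components of its intersections with half-open cubes of side $h$. Rescaled to the unit cube, these intersections form a definable family. Hence there are $O(h^{-M})$ components, and two points of a component are joined in it by a definable path $(\xi(t),P(t))$ of length $O(h)$.

By definable choice, such a path lifts to a piecewise $C^1$ function $(z(t),\theta(t))$. Except at finitely many $t$, we thus have $\dot\xi\in\operatorname{range}G'$, that is, $P\dot\xi=0$. Therefore $|P_j\dot\xi|\le\|P_j-P\|\,|\dot\xi|\lesssim h|\dot\xi|$. Integrating along the path gives the last bound in (4). ∎

### A.3 Decomposition of $F$

**Splitting the link.** Take $\psi\in C_c^\infty((-1,1)^s)$ whose integer translates sum to one. By Fubini's theorem, there is a translate of $h\mathbb Z^s$ such that $\mathcal O_\theta$ has full measure for each of its points $\theta$. For these points, define $\hat g_\theta(\eta)=\hat g(\eta+\lambda\theta)\psi(h\eta)$. Then
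$$g(t)=\sum_\theta e^{i\lambda\theta^\top t}g_\theta(t),$$
and only terms with $|\theta|\le2$ are non-zero. Fix an integer $K>\alpha+D/2$, and set $g_\theta^*=\sum_{|\nu|\le K}h^{|\nu|}|\partial^\nu g_\theta|$. By Plancherel's theorem and Young's inequality,
$$\sum_\theta\|g_\theta^*\|_2^2\lesssim\|g\|_2^2,\qquad\|g_\theta^*\|_\infty\lesssim\|g\|_\infty .\tag{5}$$

**A partition of unity along the leaves.** Take $w\in C_c^\infty(B_1)$ with integral one. For $z\in\mathcal O_\theta\cap B_3$ and $y\in B_1$, set
$$b_{z,\theta}(y)=h^{-D}\!\int w\Big(\frac{y-z-Pu}h\Big)J(z,u)\,w(u)\,du,\qquad b^*_{z,\theta}(y)=h^{-D}\!\int_{B_1}1_{|y-z-Pu|\le h}\,J(z,u)\,du .$$
For fixed $u$, change variables by $z\mapsto z+Pu$. Lemma A gives
$$\int b_{z,\theta}(y)\,dz=1,\qquad\int b^*_{z,\theta}(y)\,dz\lesssim1 .\tag{6}$$

Let $E_{\theta,j}$ be the set of $z\in\mathcal O_\theta\cap B_3$ with $(G,P)\in\mathcal N_j$. Then $F=\sum_jF_j$, where
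$$F_j(y)=\sum_\theta\int_{E_{\theta,j}}a(y)\,b_{z,\theta}(y)\,g_\theta(\Psi(y))\,e^{i\lambda\theta^\top\Psi(y)}\,dz .$$

**Derivative bounds.** Let $A_j=P_j+h(I-P_j)$ and $\chi_{\theta,j}=\int_{E_{\theta,j}}b^*_{z,\theta}\,dz$. We claim that, for $|\nu|\le K$ and $y\in B_1$,
$$\Big|(A_j\nabla)^\nu\big[e^{-i\lambda\xi_j^\top y}F_j(y)\big]\Big|\lesssim\sum_\theta g_\theta^*(\Psi(y))\,\chi_{\theta,j}(y).\tag{7}$$

Fix $z\in E_{\theta,j}$. Let $A=P+h(I-P)$ and write $y=z+A\tilde y$. By (4), $\|A^{-1}A_j\|\lesssim1$, so derivatives in $\tilde y$ control those in (7). On the support of $b_{z,\theta}$ we have $|P\tilde y|\le2$ and $|(I-P)\tilde y|\le1$. We treat the factors of the integrand in turn.

– The derivatives of $a$ are bounded.

– The $\tilde y$-derivatives of $b_{z,\theta}$ are $O(b^*_{z,\theta})$. Those along $L^\perp$ fall on the first $w$ at no cost. Those along $L$ move to $Jw$ by integration by parts in $u$, and Lemma A(c) applies.

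– By Lemma A(a) and Taylor's formula at the point $z+P\tilde y$, the two functions
$$h^{-1}\big[\Psi(y)-\Psi(z)\big],\qquad h^{-2}\big[\theta^\top\Psi(y)-\theta^\top\Psi(z)-G(z,\theta)^\top(y-z)\big]$$
have bounded $\tilde y$-derivatives. The first shows that the derivatives of $g_\theta(\Psi(y))$ are $O(g_\theta^*(\Psi(y)))$. The second controls the non-linear part of the phase, since $\lambda=h^{-2}$.

– The remaining phase is $\lambda(G-\xi_j)^\top y$, up to a constant, and $|\lambda A_j(G-\xi_j)|\lesssim1$ by (4).

Leibniz's rule and integration in $z$ prove (7).

### A.4 Summation

Set
$$S_j^2=\int\big(1+|A_j(\xi-\lambda\xi_j)|\big)^{2K}|\hat F_j(\xi)|^2\,d\xi .$$
By Plancherel's theorem, $S_j$ is at most a constant times the $L_2(B_1)$-norm of the right-hand side of (7). We have $\det A_j=h^M$ and $1+|\xi|\lesssim\lambda(1+|A_j(\xi-\lambda\xi_j)|)$. The Cauchy–Schwarz inequality gives
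$$\int(1+|\xi|)^\alpha|\hat F_j|\lesssim\lambda^\alpha h^{-M/2}S_j .\tag{8}$$

**Submersions.** If $\chi_{\theta,j}(y)\ne0$, then $y$ is within $h$ of a leaf on which $G=\xi_j+O(h)$. Hence $|\Psi'(y)^\top\theta-\xi_j|\lesssim h$. As $\Psi'(y)^\top$ is uniformly injective, this leaves $O(1)$ values of $\theta$ for each pair $(y,j)$. Moreover, $\sum_j\chi_{\theta,j}\lesssim1$ by (6). Therefore
$$\sum_jS_j^2\lesssim\sum_\theta\int_{B_1}g_\theta^*(\Psi(y))^2\,dy\lesssim\|g\|_2^2 .$$
The last step uses (5), and the fact that $\Psi$ pushes Lebesgue measure on $B_1$ to a bounded density. Summing (8) over the $O(h^{-M})$ indices, by Cauchy–Schwarz again, gives the bound $\lambda^\alpha h^{-M}\|g\|_2=\lambda^\kappa\|g\|_2$.

**General case.** Here (5) and (6) give $S_j\le C(K)h^{-s}\|g\|_\infty$ for every $K$. Fix $0<\epsilon<1/2$, and let $\Omega$ be the union of the ellipsoids $\{|A_j(\xi-\lambda\xi_j)|\le\lambda^\epsilon\}$. It has volume $O(\lambda^{M+D\epsilon})$ and lies in a ball of radius $O(\lambda)$. Since $\|F\|_2\lesssim\|g\|_\infty$,
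$$\int_\Omega(1+|\xi|)^\alpha|\hat F|\lesssim\lambda^{\kappa+D\epsilon/2}\|g\|_\infty .$$
Outside $\Omega$, the bound (8) improves by the factor $\lambda^{-\epsilon(K-\alpha-D/2)}$. For large $K$, the sum of these contributions is $O(\|g\|_\infty)$. ∎

## Appendix B. Proof of Proposition 5

We keep the notation $D,M,\Psi,G,H$, in the original coordinates $z=r\bar x$. Let $z_0=\bar x_0$ and $t_0=\Phi(x_0)$.

**Choice of $q$.** At $(z_0,\theta_0)$, suppose that $(H+i\Psi'^\top\Psi')e=0$ with $e\in\mathbb C^D$. Multiplying by $e^*$ and taking imaginary parts gives $\Psi'e=0$, and then $He=0$. So this matrix has the same rank $M$ as $G'$. Some $M\times M$ minor of $H+c_*\Psi'^\top\Psi'$ is thus a non-zero polynomial in $c_*$, and the matrix has rank $M$ for some real $c_*$. Set
$$q(t)=\theta_0^\top(t-t_0)+\tfrac{c_*}2|t-t_0|^2,\qquad\phi=q\circ\Psi .$$
Then $\nabla\phi(z_0)\ne0$, and the Hessian of $\phi$ at $z_0$ has rank $M$.

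We use two standard estimates for smooth amplitudes with small support (Stein, 1993, Chapters VIII and IX).

1. An oscillatory integral in $M$ variables with non-degenerate Hessian is $O(\lambda^{-M/2})$, uniformly over linear terms added to the phase.
2. An oscillatory integral operator on $L_2(\mathbb R^M)$ with non-degenerate mixed Hessian has norm $O(\lambda^{-M/2})$.

We apply both in the $M$ variables spanning the range of the Hessian at $z_0$, and integrate over the other variables.

**Proof of (i).** Let $Q=a\,e^{-i\lambda\phi}$, where $a\ge0$ is a non-zero bump supported close to $z_0$. Define $\Lambda(f)=\int Q(z)\,r^\alpha f(x)\,dz$. Then $|\Lambda(f)|\lesssim\|f\|_{L_1(\mathcal B)}$. Since $\nabla\phi\neq0$, we have $\Lambda(f^*_\lambda)\to\frac12\int a\,r^\alpha dz>0$.

By the first estimate, $|\hat Q|\lesssim\lambda^{-M/2}$. By non-stationary phase, $\hat Q(\xi)$ decays faster than any power of $\lambda+|\xi|$ unless $|\xi|\asymp\lambda$. For $v\in\mathbb S^d$, the marginal of $Q$ along $v$ has Fourier transform $\omega\mapsto\hat Q(\omega v)$. The function $(u)_+^\alpha$, times a fixed cutoff, has Fourier transform $O((1+|\omega|)^{-\alpha-1})$. Parseval's identity gives
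$$\Big|\int Q(z)(v^\top z)_+^\alpha\,dz\Big|\lesssim\int\frac{|\hat Q(\omega v)|}{(1+|\omega|)^{\alpha+1}}\,d\omega\lesssim\lambda^{-M/2-\alpha}=\lambda^{-\kappa}.$$
By homogeneity of the activation, $|\Lambda(f)|\lesssim\lambda^{-\kappa}\gamma_1(f)$. Applying $\Lambda$ to $f^*_\lambda-f$ proves (i).

**Proof of (ii).** Let $\mathbb B$ be a small ball around $z_0$, and let $f$ have $N$ units. On $\mathbb B$, the function $F=r^\alpha f(x)$ is a sum of $N$ ridge functions. Let $F^*=r^\alpha\cos(\lambda\phi)$.

Let $\Pi$ be the orthogonal projection of $L_2(\mathbb B)$ on polynomials of degree at most $k$. It maps a ridge function to a ridge polynomial with the same direction. Indeed, on the unit ball, the Gegenbauer ridge polynomial $C_j^{D/2}(v^\top z)$ is orthogonal to all polynomials of degree below $j$ (Petrushev, 1998). Since $F^*$ is $O(\lambda)$-Lipschitz, Jackson's theorem gives
$$\|F^*-\Pi F\|_{L_2(\mathbb B)}\lesssim\lambda/k+\|f-f^*_\lambda\|_{L_2(\mathcal B)} .$$

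Fix a non-zero bump $b$ with small support around the origin. For $V\in L_2(\mathbb B)$, let $\mathsf K_V$ be the operator with kernel $b(u)b(u')V(z_0+u+u')$. Its Hilbert–Schmidt norm is $O(\|V\|_2)$. The operator $\mathsf K_{\Pi F}$ has rank at most $N(k+1)$.

For large $\lambda$, the operator $\mathsf K_{F^*}$ has squared Hilbert–Schmidt norm at least some $c_1>0$. By the second estimate, its operator norm is $O(\lambda^{-M/2})$. Comparing singular values,
$$\|\mathsf K_{F^*}-\mathsf K_{\Pi F}\|_{\rm HS}^2\ge c_1-C\,N(k+1)\lambda^{-M}.$$
Take $k$ equal to a large multiple of $\lambda$, and then $N\le c\lambda^{M-1}$ with $c$ small. This proves (ii). ∎

## Appendix C. Proof of Proposition 6

In this appendix, constants depend only on the quantities listed in the proposition. Let $K=s+\alpha+1$, and let $\epsilon$ be a small constant. Independence from $d$ comes from the following consequence of Fourier inversion in a fixed number of variables.

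(∗) A fixed smooth function of boundedly many linear forms in $z$, each of bounded Euclidean norm, has bounded $\mathcal A$-norm.

**Reduction to one chart and one scale.** Let $(p_k)$ be a maximal $\epsilon/4$-separated subset of $\mathcal M$. A volume comparison bounds its cardinality. Using a partition of unity made of normalized radial bumps, we may assume that $g$ is supported in $B(p,\epsilon/2)$ for some $p\in\mathcal M$. Write $\varphi=\varphi_p$, and view $g$ as a function of the coordinate $t$.

Mollification at dyadic scales, with a compactly supported kernel having enough vanishing moments, gives $g=\sum_{j\ge0}g_j$. The pieces are supported in $\{|t|\le3\epsilon/4\}$ and satisfy $\|g_j\|_\infty+2^{-jK}\|g_j\|_{C^K}\lesssim2^{-j\beta}$. As in (2), it now suffices to prove that, for smooth $g$ with this support and $\lambda\ge1$,
$$\|g\|_\infty\le1\ \text{ and }\ \|g\|_{C^K}\le\lambda^K\quad\Longrightarrow\quad\gamma_1(g\circ\pi)\lesssim\lambda^{s+\alpha}.\tag{9}$$

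**Localization by linear forms.** For $x\in\mathcal X$ and $p'\in\mathcal M$, Federer (1959, Theorem 4.8) gives
$$\big|(x-\pi(x))^\top(p'-\pi(x))\big|\le\frac{|x-\pi(x)|\,|p'-\pi(x)|^2}{2\tau}.$$
Consequently,
$$\tfrac12|p'-\pi(x)|^2\le|x-p'|^2-|x-\pi(x)|^2\le\tfrac32|p'-\pi(x)|^2 .\tag{10}$$

The functions $\ell_k(x)=|x-p|^2-|x-p_k|^2$ are affine. Take a smooth $\zeta$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$, and set
$$\chi(x)=\prod_k\zeta\big(\ell_k(x)/\epsilon^2\big).$$
By (10), $\chi(x)=1$ if $|\pi(x)-p|\le\epsilon$. Taking $p_k$ closest to $\pi(x)$ shows that $\chi(x)=0$ if $|\pi(x)-p|\ge3\epsilon$. In particular, $g\circ\pi=\chi\cdot(g\circ\pi)$. On $Z$, $\chi$ is a smooth function of the linear forms $r$ and $r\ell_k(x)$, so $\|\chi\|_{\mathcal A}\lesssim1$ by (∗).

**An integral formula.** For $z=r\bar x$, let
$$e(t,z)=r\,\varphi'(t)^\top(\varphi(t)-x).$$
This is linear in $z$, and equals $r$ times the gradient of $t\mapsto\frac12|\varphi(t)-x|^2$.

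Suppose that $\chi(x)\ne0$. Then $\pi(x)=\varphi(t_x)$ with $|t_x|\le3\epsilon$, and $e(t_x,z)=0$. By (10), $\partial_te\succeq I/2$ at $t_x$. For small $\epsilon$, it follows that $\partial_te\succeq I/4$ on $\{|t|\le4\epsilon\}$, so $e(\cdot,z)$ is a diffeomorphism from this ball to its image. Fourier inversion at the origin, applied to $g\circ e(\cdot,z)^{-1}$, yields
$$g(t_x)=(2\pi)^{-s}\int_{\mathbb R^s}\mathcal I(\omega,z)\,d\omega,\qquad\mathcal I(\omega,z)=\int g(t)\,\det\partial_te(t,z)\ e^{i\omega^\top e(t,z)}\,dt .$$

For fixed $t$ and $\omega$, the exponential is a plane wave in $z$, with $\mathcal A$-norm $O((1+|\omega|)^\alpha)$. The determinant is covered by (∗). Hence $\|\chi\,\mathcal I(\omega,\cdot)\|_{\mathcal A}\lesssim(1+|\omega|)^\alpha$.

We also integrate by parts $K$ times, using the operator $-i|\omega|^{-2}((\partial_te)^{-1}\omega)^\top\nabla_t$, which fixes the exponential. Where $\chi\ne0$, this gives
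$$\mathcal I(\omega,z)=|\omega|^{-K}\sum_{|\nu|\le K}\int\partial^\nu g(t)\,R_\nu\,e^{i\omega^\top e(t,z)}\,dt .$$
Here $R_\nu$ is a fixed polynomial in $\omega/|\omega|$, in $1/\det\partial_te$, and in the $t$-derivatives of $e$ of order at most $K+1$. These derivatives are linear forms in $z$ of bounded norm. Since $\det\partial_te\ge4^{-s}$ where $\chi\neq0$, the reciprocal can be replaced by a globally smooth function, and (∗) applies. Altogether,
$$\|\chi\,\mathcal I(\omega,\cdot)\|_{\mathcal A}\lesssim(1+|\omega|)^\alpha\min\{1,(\lambda/|\omega|)^K\}.$$
As $K>s+\alpha$, the integral over $\omega$ is $O(\lambda^{s+\alpha})$. Proposition 1 gives (9). ∎

## Appendix D. Proof of Proposition 8

Let $\sigma=(d+2\alpha+1)/(2d)$. Then $\sigma<1$ and $\varepsilon_n=n^{-\beta\sigma/\kappa}$. We use three known results.

1. For $u\in C_c^\infty(\mathbb R^d)$, $\gamma_1(u)\lesssim\|u\|_{H^{d\sigma}}$ (Mao, Siegel and Xu, 2024, Theorem 1).
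2. If $\gamma_1(u)\le1$, then for every $N\geq 1$ there is a network $u_N$ with $N$ units such that $\sup_{\mathcal X}|u-u_N|\le C_1N^{-\sigma}$ (Siegel, 2023, Theorems 2 and 3).
3. The sets $\{|u_N|>t\}$, over all networks with $N$ units and all $t$, have VC dimension $O(N\log 2N)$ (Bartlett et al., 2019).

The first two are stated for a normalization of the units that gives an equivalent norm on the unit ball.

**Cost of interpolation.** As in Rakhlin and Zhai (2019), we use bumps at the nearest-neighbor scales $\Delta_i=\min\{1,\min_{j\ne i}|x_i-x_j|\}$. Take $\psi\in C_c^\infty(B_{1/2})$ with $\psi(0)=1$. The function
$$u(x)=\sum_ic_i\,\psi\big((x-x_i)/\Delta_i\big)$$
takes the value $c_i$ at $x_i$, and its terms have disjoint supports. Their squared Sobolev norms therefore add up to a bound on that of $u$, within a constant factor. For a fractional order, this holds because at most two terms are non-zero at any pair of points in the Gagliardo double integral.

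By result 1, any values $(c_i)$ can thus be interpolated with norm at most $\Gamma\max_i|c_i|$, where
$$\Gamma^2=C\sum_i\Delta_i^{-2\alpha-1}.$$
Since $\mathbb P(\Delta_i\le t)\lesssim nt^d$ and $d>2\alpha+1$, we get $\mathbb E\,\Gamma^2\lesssim n^{1+(2\alpha+1)/d}=n^{2\sigma}$.

**Proof of (ii).** Apply Proposition 5 on a ball where the density is bounded below, and take the target $c_0\lambda^{-\beta}f^*_\lambda$, as in the proof of Proposition 3. Its values are at most $c_0\lambda^{-\beta}$ in absolute value, so $\gamma_1(\hat f)\le c_0\lambda^{-\beta}\Gamma$.

With probability at least $1/2$, $\Gamma\le C_2n^\sigma$. By Proposition 5(i), every $f$ with $\gamma_1(f)\le\gamma_1(\hat f)$ then has error at least a constant times $\lambda^{-\beta}(c-CC_2n^\sigma\lambda^{-\kappa})$. Take $\lambda^\kappa$ equal to a large multiple of $n^\sigma$.

**A sampling inequality.** Result 3 and the ε-net theorem (Haussler and Welzl, 1987) give an event of probability at least $1-n^{-2}$ with the following property. For every $N\le n$, each set $\{|u_N|>t\}$ that contains no sample point has $\varrho$-measure $O(N\log^2n/n)$.

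On this event, let $\gamma_1(u)\le1$ and $\eta=\max_i|u(x_i)|$, and take $u_N$ from result 2. The set $\{|u_N|>\eta+C_1N^{-\sigma}\}$ contains no sample point. Hence
$$\varrho\big(|u|>\eta+2C_1N^{-\sigma}\big)\lesssim N\log^2n/n .$$
Sum over dyadic $N\le n$, using $\sigma<1$ and the boundedness of $u$. By homogeneity, all $u\in\mathcal F_1$ satisfy
$$\|u\|_{L_1(\varrho)}\le\max_i|u(x_i)|+C\gamma_1(u)\,n^{-\sigma}\log^2n .\tag{11}$$

**Proof of (i).** Take $f_\lambda$ from (2), with $\lambda^\kappa=n^\sigma$, so that $\lambda^{-\beta}=\varepsilon_n$. Adding an interpolant of its residuals shows that $\gamma_1(\hat f)\lesssim\varepsilon_n(n^\sigma+\Gamma)$.

The function $u=\hat f-f_\lambda$ obeys the same norm bound, and $|u(x_i)|\lesssim\varepsilon_n$ for all $i$. By (11), the event above contributes $O(\varepsilon_n\log^2n)$ to $\mathbb E\|u\|_{L_1(\varrho)}$. On its complement, we use $\|u\|_\infty\lesssim\gamma_1(u)$ and the Cauchy–Schwarz inequality, which give a contribution $O(\varepsilon_nn^{\sigma-1})$. Adding $\|f_\lambda-g\circ\Phi\|_\infty\lesssim\varepsilon_n$ completes the proof. ∎
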